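# Uniform Duality Bounds for Dynamic Assortment with Demand Learning and Arbitrary Lead Times

Claude

*Autonomous unpublished manuscript*

## Abstract

A fashion retailer learns about demand from the products on its shelves, but can act on what it learns only after a design-to-shelf lead time. Caro and Gallien bounded the profit of such a retailer by a Lagrangian relaxation. How much of that bound can be earned? We consider independent products with arbitrary priors, stationary demand and nonnegative expected profits, and a shelf holding $N$ products. When all products share one lead time and $N$ exceeds an absolute constant, we prove that the optimal profit is at least $1-21\sqrt{(\ln N)/N}$ times the bound. The guarantee is uniform in the lead time, the season length, the number of products and the priors, and its rate is optimal up to the logarithmic factor. For every $N$, even with product-dependent lead times, an absolute constant fraction of the bound can be earned. Our policies take a solution of the relaxation as input, and we do not claim that one can be computed in polynomial time.

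## 1 Introduction

### 1.1 Motivation

Fast-fashion retailers revise their assortments during the selling season, and each revision takes weeks to reach the store. Caro and Gallien (2005) model this as a Bayesian bandit with $S$ products, $T$ periods, $N$ plays per period and a lead time $\ell$. The optimal profit $J^*$ is out of computational reach, so they put prices on shelf space. The best state-dependent prices give an upper bound $H^*$. The best prices that depend only on time give a weaker bound $\bar H$, which decomposes by product.

Their weak duality result states that $J^*\le H^*\le\bar H$. Their strong duality result states that $J^*=H^*$ when there is no lead time and a parametric profit-to-go is concave at every reachable state. They show that equality can fail without this condition. For $\bar H$, and for positive lead times, their evidence of tightness is numerical.

We prove an approximate converse to weak duality that needs no concavity and holds for every lead time. For all $N$ above an absolute constant,

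$$\Big(1-21\sqrt{\tfrac{\ln N}{N}}\Big)\bar H\;\le\;J^*\;\le\;\bar H .$$

The difficulty lies in making the factor depend on $N$ alone. A solution of the relaxation respects the shelf constraint only on average, and over a long season a product may meet many overflows. Discarding it at the first one loses too much. Postponing its displays postpones the information they produce, and with it every later decision about that product. Those decisions may then collide with other products or fall outside the season. Our policy avoids both problems by treating the early, intermediate and late displays of a product in three different ways.

We review related work in §1.2 and define the model in §2. Section 3 contains the main results and the policy, §4 extends them, and §5 concludes. The proofs are collected in the Appendix.

### 1.2 Literature Review

A first group of papers studies Lagrangian and fluid relaxations as the system grows with the horizon fixed. Hu and Frazier (2017) prove asymptotic optimality of an index policy. Brown and Smith (2020), who treat dynamic assortment as an application, obtain an additive gap of order $\sqrt N$. Zhang and Frazier (2021), Gast et al. (2021) and Yan et al. (2024) obtain smaller optimality gaps under further conditions. For a fixed instance these results are sharper in $N$ than ours, but their constants depend on the horizon and the rewards. For example, the explicit bound of Ghosh et al. (2022) grows as $T^2$. It also grows with the number of states of a product, which is exponential in $\ell$. The standard device of thinning the relaxed solution and taking a union bound over periods gives a relative loss $O(\sqrt{\ln(NT)/N})$, which again depends on $T$.

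A second group seeks multiplicative guarantees for delayed feedback. Guha et al. (2010) obtain a constant factor for delays $o(T/\log T)$, and announce without proof an extension to $O(T/\log\log T)$. Guha and Munagala (2013) obtain the factor 3 for delays up to $\sqrt T/50$ and a larger constant up to $T/(48\log T)$. Guha (2026) obtains a factor tending to 2 when $\ell\log\ell=o(T)$. These papers use a more tractable relaxation than ours and also allow budgets. The first two give polynomial-time algorithms, which we do not. Caro and Yoo (2010) prove indexability of discounted bandits with delays. We know of no earlier constant-factor bound on $\bar H/J^*$ for unrestricted lead times, and of none tending to one uniformly in $T$ and $\ell$.

We borrow several ideas. From Guha et al. (2010) we take the accounting of profit by the number of plays on each path, the grouping of plays by size, and the device of playing early and storing the outcomes. Random initial delays were used for packet routing by Leighton et al. (1994). The first example in Proposition 3 is the usual correlation-gap example for a cardinality constraint (see Yan 2011).

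## 2 Model Definition and Discussion

### 2.1 Model Definition

#### 2.1.1 Supply

Periods are numbered forward, $t=1,\dots,T$. In each period the retailer *displays* at most $N$ distinct products out of $S$. Set $L=\ell+1$. The assortment of period $t$ may depend on the observations of periods up to $t-L$ and on independent randomization. A policy with these two properties is *feasible*.

#### 2.1.2 Demand

Product $s$ has an unknown parameter $\gamma_s$ with an arbitrary prior. Its $i$-th display yields an observation $\xi_{s,i}$ and an integrable profit determined by that observation. Given $\gamma_s$, the observations are i.i.d. and the mean profit is $\theta_s\ge0$. Products are independent. In the model of Caro and Gallien, $\gamma_s$ is Gamma, $\xi_{s,i}$ is Poisson with mean $\gamma_s$, and $\theta_s=r_s\gamma_s$ for a margin $r_s>0$.

#### 2.1.3 Primal and Dual Problems

Let $J^*$ be the supremum of the expected profit over feasible policies. For prices $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_T)$, let $H_s^{\boldsymbol\lambda}$ be the optimal value of product $s$ managed alone, with the same lead time, when a display in period $t$ costs $\lambda_t$. Define

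$$\bar H=\min_{\boldsymbol\lambda\ge0}\Big\{N\sum_t\lambda_t+\sum_sH_s^{\boldsymbol\lambda}\Big\}.$$

This is bound (22) of Caro and Gallien (2005), and their bound (10) when $\ell=0$.

### 2.2 Model Discussion

We keep the three principal assumptions of the original model: independent products, constant demand rates and no lost sales. We do not need conjugate priors or bounded profits. Constant demand rates matter because an observation collected early can then replace one that was to be collected later. Nonnegative mean profits matter because an unnecessary display then costs only the space it uses.

## 3 Analysis

### 3.1 Plans and Their Execution

A *plan* specifies, independently for each product, a randomized single-product policy that respects the lead time. We call its displays *plays*, to distinguish them from what happens in the store. Product $s$ is played in periods $t_{s,1}<\dots<t_{s,X_s}$, and we drop the subscript $s$ when possible. The plan has *load* at most $\mu$ if the expected number of plays in every period is at most $\mu$. Let $Y_s$ denote the number of actual displays of $s$ during the season.

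**Lemma 1** *A feasible policy has expected profit $\sum_s\mathbb E[\theta_sY_s]$. Moreover, $\bar H$ is the supremum of $\sum_s\mathbb E[\theta_sX_s]$ over plans of load at most $N$.*

Our policies simulate a plan, giving its $i$-th play the observation from the $i$-th display. By Lemma 1, to prove $J^*\ge c\bar H$ it suffices to find, for each plan of load at most $N$, a feasible policy with

$$\mathbb E[Y_s\mid\gamma_s,X_s]\ge cX_s\quad\text{for all }s.\tag{1}$$

Whether the plan plays in period $t$ is determined by its randomization and by the observations from its plays up to $t-L$. An action triggered by play $i$ can therefore be taken in period $z$ under the following *information condition*:

> By period $z-L$, the product has been displayed at least as many times as it is played in periods up to $t_i-L$.

### 3.2 The Duality Gap

Our main result is the following.

**Proposition 1 (Approximate Strong Duality)** *There is an absolute constant $N_0$ such that, for all $N\ge N_0$, all $S$, $T$ and $\ell$, and all priors in the model of §2.1,*

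$$J^*\ge\Big(1-21\sqrt{\tfrac{\ln N}{N}}\Big)\bar H .$$

For $\ell=0$, the inequalities $J^*\le H^*\le\bar H$ then bound both the closed-loop duality gap and the loss from restricting prices to be open-loop. A separate argument covers small shelves.

**Proposition 2 (Any Shelf Size)** *For all $N\ge1$, all $S$ and $T$, and all priors in the model of §2.1, $J^*\ge2^{-17}\bar H$. This holds even if each product has its own arbitrary lead time.*

We have not optimized the constants. The power of $N$ in Proposition 1 cannot be improved.

**Proposition 3** *(i) For every $N$ and $\ell$, the infimum of $J^*/\bar H$ over the instances of §2.1 is at most $1-e^{-N}N^N/N!=1-\Theta(N^{-1/2})$.*

*(ii) For even $N$, there are Gamma–Poisson instances with $\ell=0$ and $J^*/\bar H\le1-\Omega(N^{-1/2})$.*

### 3.3 Keeping Pace with a Plan

Say that a product *falls behind* if at some time it has had fewer displays than plays. A product that never falls behind satisfies the information condition with $z=t_i$, whatever its lead time. The next lemma keeps products from falling behind, with spare capacity that depends only doubly logarithmically on the number of plays.

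**Lemma 2** *Let $\Lambda\ge N\ge2$ be integers with $100\ln\Lambda\le N$, and let $\eta=\sqrt{N\ln\Lambda}$. Suppose that the products have independent random sets of play times, revealed period by period, with at most $2^\Lambda$ plays each and load at most $\mu\le N$. There is an online rule that displays at most $\mu+7\eta$ products per period and displays no product before its first play. Given the play times of $s$, the probability that $s$ falls behind while it takes part is at most $\Lambda^{-6}$. This remains true if products are withdrawn at arbitrary times.*

The rule uses a few of a product's idle periods to collect spare observations. A product that is often idle can then give up its place during an overflow. Products that are almost never idle cannot do so, but their number changes too slowly to create many chances of failure.

### 3.4 The Assortment Policy

In this subsection $N$ is large. Put

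$$\delta=\sqrt{(\ln N)/N},\qquad G=2^{\lceil2\sqrt N\rceil}.$$

Then $\ln G\ge1/\delta$, $G^{39}\le2^N$, and $G$ outgrows every power of $N$. All implicit constants are absolute.

Take a plan of load at most $N$. *Retain* each product independently with probability $\kappa=1-20\delta$, and erase the plays of the others. Divide time into *cycles* of $L$ periods, and call the position of a period in its cycle, from $1$ to $L$, its *phase*. Write $T=KL+k$ with $1\le k\le L$.

The policy consists of one or two *lanes*. A lane receives some of the plays of each product, renumbered $t_1<\dots<t_X$. It has a deadline $T'$ of phase $W$. The first $g$ phases of each cycle are *closed* to it, and the others are *open*. If $L\le G^{12}\max\{k,G^{12}\}$, we use lane I of Table 1. Otherwise the last cycle is very short, and we run lanes IIa and IIb together.

| Lane | Plays received | $T'$ | $W$ | $g$ |
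|---|---|---|---|---|
| I | all | $T$ | $k$ | $0$ |
| IIa | those up to period $KL$ | $KL$ | $L$ | $2k$ |
| IIb | those among the first $Gk$ with phase at most $k$ | $T$ | $k$ | $0$ |

*Table 1: The lanes. Lane IIa is empty if $K=0$.*

A lane is *wide* if $W\ge G^{24}$. In that case set

$$b=\lfloor W/G^{24}\rfloor,\qquad B=G^{20}b,\qquad\sigma=G^2B.$$

Otherwise it is *narrow*, and $b=B=\sigma=1$. Lane IIa is always wide. Let $M_0=\lceil G^2L/B\rceil$ in lanes I and IIa, and $M_0=\lceil G^2W/B\rceil$ in lane IIb. Finally, let

$$h=b-1+g,\qquad\Delta=\lfloor\delta\sigma\rfloor,\qquad D=2(\sigma-1).$$

The variables $R,V,M,U$ below are drawn independently for each product and lane. For the analysis a lane runs past $T'$, but displays after $T'$ are not counted.

**First Step: Advance the Plays**

In a wide lane, draw $R\in\{G\sigma,\dots,W\}$ with $\Pr(R=r)$ proportional to $1/r$. If play $i$ has phase $\phi\le W$, move it to phase $\min\{\phi,W-R+i\}$ of the same cycle. Other plays, and all plays in a narrow lane, stay in place. Call the new times $t_i'$. This step makes room for delays before the deadline.

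**Second Step: Form Batches**

For $j\ge0$ let $f_j=\min\{(1+\delta)^j,B\}$, and let $a_0=1$ and $a_{j+1}=a_j+f_j$. Draw $V$ uniformly in $[0,1)$ and put $n_j=\lfloor a_j+Vf_j\rfloor$, so that $1=n_0<n_1<\cdots$. Batch $j$ consists of displays $n_j,\dots,n_{j+1}-1$. It is ordered in full if play $n_j$, its *trigger*, exists.

Let $j_0$ be the first index with $f_{j_0}=B$, and draw $M$ uniformly in $\{M_0+1,\dots,2M_0\}$. Batch $j$ is *early* if $j<j_0$, *middle* if $j_0\le j<j_0+M$, and *late* otherwise. Middle and late batches have size exactly $B$.

**Third Step: Set a Nominal Schedule**

Let $w_j=\lceil G\sqrt{Bf_j}\rceil$. Put $d_0=0$, and let $d_{j+1}-d_j$ equal $2w_j$, $h$ or $0$ according as batch $j$ is early, middle or late. Draw $U$ uniformly in $\{g,\dots,g+\sigma-1\}$. Batch $j$ is *released* in period

$$z_j=t'_{n_j}+U+d_j .$$

Its *nominal periods* are as follows.

- For each $j<j_0$, time is cut into *windows* of length $w_j$. An early batch is spread evenly over the first such window starting at or after $z_j$.
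- The open periods are cut into *cells* of $b$ successive open periods. A middle batch fills the first $B/b$ cells starting at or after $z_j$.
- A late batch fills periods $z_j,\dots,z_j+B-1$.

Let $\mu_j(t)$ for $j<j_0$, $\mu_{\rm mid}(t)$ and $\mu_{\rm late}(t)$ be the resulting expected loads in period $t$, summed over products. The nominal schedules are independent across products.

**Lemma 3** *In each lane:*

*(a) The $t_i'$ are strictly increasing, and $t_{i'}\ge t_i+L$ implies $t'_{i'}\ge t'_i+L$.*

*(b) The nominal periods of batch $j$ precede $z_{j+1}$, if batch $j+1$ is ordered. They lie in $[t'_{n_j}+U,\;t'_{n_j}+U+\Delta]$, and $U+\Delta\le D$. If $i\le X$ belongs to an early or middle batch $j$, then display $i$ is nominally complete by period $t_i'+U+d_{j+1}\le t_i'+D$.*

*(c) If $i\le G\sigma/2$ and play $i$ has phase at most $W$, then $t_i'$ has phase at most $W-D$. All but at most $4X/G$ plays satisfy $t_i'+D\le T'$. All nominal periods of early and middle batches are open.*

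*(d) For every $t$, $\;\sum_{j<j_0}\mu_j(t)+\mu_{\rm mid}(t)+\mu_{\rm late}(t)\le(1+\delta)^5\kappa N$.*

**Fourth Step: Allocate the Shelf**

*Early batches.* Let $\varepsilon_j=(f_j/B)^{1/8}G^{-1/4}$, so that $\sum_{j<j_0}\varepsilon_j\le1$. For each $j<j_0$, assign $\mu_j(t)+\varepsilon_j$ fractional slots of period $t$ to the $j$-window containing $t$. By integrality of bipartite flows, this assignment can be rounded before the season so that every period total and every window total is rounded up or down to an adjacent integer. When a window starts, its batches take their slots one batch at a time, each in distinct periods. A product whose batch does not fit is withdrawn from the lane.

*Middle batches.* The load $\mu_{\rm mid}$ is constant on a cell. Call its ceiling the *type* of the cell. For each type $\nu\ge1$, run Lemma 2 separately, with $\Lambda=N$ and $\mu=\nu$. The cells of type $\nu$ act as periods, a product's nominal cells act as its plays, and one display in the lemma means display throughout a cell. A product that would fall behind is withdrawn from the lane. A product stops taking part in these rules when its batch $j_0+M-1$ ends.

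*Late batches.* Each product keeps a queue of *units*, and one display serves one unit. When its first late batch is released, $L$ *extra* units arrive. One *regular* unit arrives in each nominal period of a late batch. A product's units are numbered in order of arrival, extra units first. Set $c(t)=\lfloor\mu_{\rm late}(t)+7\delta N\rfloor$ in open periods and $c(t)=0$ in closed ones. In period $t$, display up to $c(t)$ products with a waiting unit, giving priority to those whose next unit has the smallest number.

A product withdrawn from lane IIa is also withdrawn from lane IIb. The two lanes count their displays separately but share their observations.

Let $\omega_s$ collect the parameter and observations of product $s$, the randomization of its plan, its retention, and its draws $R,V,M,U$.

**Lemma 4** *Each lane displays at most $N$ products per period. Given $\omega_s$, with probability $1-O(N^{-2})$, every lane in use displays $s$ at least $(1-5/N)X$ times by its deadline, where $X$ is the number of plays of $s$ received by that lane.*

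**Lemma 5** *The policy is feasible.*

These two lemmas yield Proposition 1.

## 4 Model Extensions

Products made by different suppliers may have different lead times. Proposition 2 covers this case. The policy of §3.4 does not, because its first step relies on a common cycle. Lemma 2 alone gives a substitute with a doubly logarithmic dependence on the season length.

**Proposition 4** *Allow arbitrary product-dependent lead times, and let $\Lambda=\max\{N,\lceil\log_2T\rceil\}$. If $N\ge2$ and $100\ln\Lambda\le N$, then $J^*\ge\big(1-8\sqrt{(\ln\Lambda)/N}\big)\bar H$.*

## 5 Conclusions

For independent products with stationary demand, nonnegative mean profits and a common lead time, the worst relative gap of the Lagrangian bound lies between orders $N^{-1/2}$ and $N^{-1/2}\sqrt{\ln N}$. No choice of season length, lead time or priors makes it larger.

Our constants are too large to be informative for shelves of a few dozen products, and the results give no guarantee for the closed-form index policy of Caro and Gallien. Their recursion for the relaxation has a state space exponential in $\ell$, so efficient computation for long lead times is not settled here. We also leave open whether the factor $\sqrt{\ln N}$ is necessary, and whether Proposition 1 holds with product-dependent lead times.

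## A Appendix

We use three standard inequalities (see Boucheron et al. 2013).

- *Chernoff.* A sum of independent terms in $[0,\beta]$ with mean at most $\mu\le y$ is at least $y$ with probability at most $(e\mu/y)^{y/\beta}$.
- *Efron–Stein.* For a function $f$ of independent inputs, $\mathbb V[f]\le\sum_s\mathbb E(f-f_s)^2$ whenever each $f_s$ does not depend on input $s$.
- *Bernstein.* A sum $Z$ of independent indicators with mean at most $\mu$ satisfies $\Pr(Z\ge\mu+x)\le\exp\big(-x^2/(2\mu+2x/3)\big)$.

The hypotheses of Lemma 2 imply $N>600$ and $7\le\eta\le N/10$. Bernstein's inequality with $x=6\eta$ then gives, for $\mu\le N$,

$$\mathbb EZ\le\mu+4\quad\Longrightarrow\quad\Pr(Z\ge\mu+7\eta-3)\le\Lambda^{-12}.\tag{2}$$

### A.1 Proof of Lemma 1

The event $\{Y_s\ge i\}$ is determined by $\xi_{s,1},\dots,\xi_{s,i-1}$, the other products and the randomization. Given $\gamma_s$, it is independent of $\xi_{s,i}$. The $i$-th display thus contributes $\mathbb E[\theta_s\mathbf 1\{Y_s\ge i\}]$, and summing over $i$ and $s$ proves the first claim.

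The same identity holds for single-product policies. The vectors of expected profit and per-period loads attained by plans form a bounded convex set, because each product can randomize between policies. The empty plan satisfies the load constraints strictly. Lagrangian duality under Slater's condition proves the second claim. □

### A.2 Proof of Lemma 2

*The rule.* Let $X(t)$ count the plays of a product up to $t$. A period without a play is *idle*. An idle period $t$ is *matched* if fewer than $X(t)$ earlier periods were matched. Let $P(t)\le X(t)$ count the matched periods up to $t$.

Each matched period gives the product $N$ tokens. A play spends one token if any is available, and is then *flexible*. Otherwise it is *rigid*. Every play requests a display. Every $\Lambda^3$-th matched period, with an independent uniform offset, requests a *spare* display. Flexible and spare requests are called *soft*.

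Grant up to $c=\lfloor\mu+7\eta\rfloor$ requests per period, rigid ones first and in decreasing order of $X(t)$. Below we count the requests that would be made if no product were withdrawn. Withdrawals only remove competitors. Condition on the play times and offset of $s$.

*Rigid requests.* Suppose a product has a rigid play at $t$, and let $\rho\le X(t)/2$ be a positive integer. We claim that $(t-\rho,t]$ contains at most $\rho/N$ of its idle periods.

All its tokens have been spent by $t$. An unmatched idle period $u$ in the interval would give $P(u)=X(u)\ge X(t)/2$. The product would then have received at least $NX(t)/2>X(t)$ tokens, more than it can have spent. So each idle period in the interval gives $N$ tokens. These are spent within the interval, which proves the claim.

Suppose that a rigid request of $s$ is refused at $t$, and put $n=X_s(t)$. Then $c$ other products have rigid plays at $t$ and counts at least $n$. Let $r$ be the largest power of two not exceeding $\max\{1,n/4\}$, so that $n<8r$. If $r=1$, let $I=\{t\}$. Otherwise let $I$ be a dyadic interval of length $r$ inside $(t-2r,t]$. By the claim, $s$ and these $c$ products each have at least $(1-2/N)r$ plays in $I$.

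For a fixed $I$, the expected number of products with that many plays is at most $\mu/(1-2/N)\le\mu+4$. By (2), there are $c$ of them other than $s$ with probability at most $\Lambda^{-12}$. The interval $I$ contains at least $r/2$ of the first $8r$ plays of $s$. Hence the play times of $s$ leave at most 16 choices of $I$ for each $r$. Some rigid request of $s$ is therefore refused with probability at most $16(\Lambda+1)\Lambda^{-12}$.

*Soft requests.* Suppose $t$ is matched for some product, and let $u\ge0$ be the last time before $t$ with $P(u)=X(u)$. Every period of $(u,t]$ is a play or is matched, and at least half are plays. Hence for some power of two $r\le2^{\Lambda+1}$, the interval $(t-r,t]$ contains at least $r/4$ plays.

By Markov's inequality, the expected number of products matched at $t$ is at most $4\mu(\Lambda+2)$. The expected number of spare requests is thus at most one. By (2), in any given period the other products make at least $c$ requests with probability at most $\Lambda^{-12}$. Call such a period *crowded*. A soft request of $s$ is refused only in a crowded period.

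Suppose $s$ falls behind with no rigid request refused. At that time let it have made $m$ soft requests, of which $p$ were spare. Displays minus plays equals $p$ minus the number of refusals, so there were at least $p+1$ refusals. Since $P<\Lambda^3(p+1)$,

$$m\le p+NP\le2\Lambda^4(p+1).$$

So for some power of two $m'\le2^{\Lambda+1}$, at least $m'/(4\Lambda^4)$ of the first $m'$ soft requests fall in crowded periods. The times of these requests are fixed by our conditioning. By Markov's inequality and a union bound, this event has probability at most $4(\Lambda+2)\Lambda^{-8}$. The two failure probabilities sum to less than $\Lambda^{-6}$. □

### A.3 Proof of Lemma 3

We first record the sizes of the parameters. In a wide lane, $W/(2G^4)\le B\le W/G^4$. Moreover $M_0\le3G^{18}$ in lane I, $M_0\le3G^6$ in the other two, and $g\le4B/G^8$ in lane IIa. Hence $2M_0h\le B$. Since $\sum_{j<j_0}w_j=O(GB/\delta)$,

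$$\max_jd_j+B=O(GB/\delta)\le\Delta,\qquad U+\Delta\le D\le W.\tag{3}$$

In a narrow lane, $j_0=g=h=U=\Delta=D=0$, every $d_j$ is zero, and $M_0\le G^{38}$. In both cases a product has at most $2M_0B/b\le6G^{38}\le2^N$ nominal cells, as Lemma 2 requires.

(a) Plays stay in their cycles, and $\min\{\phi,W-R+i\}$ increases strictly when $\phi$ and $i$ both do. This gives the first claim. The second is immediate for plays at least two cycles apart. If $t_{i'}\ge t_i+L$ and the cycles are consecutive, then $i'>i$ and the phase of $t_{i'}$ is at least that of $t_i$. The first step preserves this weak order of phases.

(b) An early batch ends before $z_j+2w_j$. For a middle batch, at most $b-1$ open periods from $z_j$ on precede its first cell. Also, any $B+h$ consecutive periods contain at most $g$ closed ones. Display $n_j+m$ is therefore scheduled by period $z_j+m+h$. A late batch ends at $z_j+B-1$. All the claims now follow from $t'_{n_j+m}\ge t'_{n_j}+m$ and the parameter bounds above.

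(c) In a narrow lane $D=g=0$, and the claims are immediate. In a wide lane, $i\le G\sigma/2$ gives $W-R+i\le W-G\sigma/2\le W-D$.

If $X\le G\sigma/2$, it follows that every play in the cycle of $T'$ has $t_i'+D\le T'$. So does every earlier play, since $D\le W$. If $X>G\sigma/2$, the number of exceptions is at most $D\le4X/G$.

Cells are open by definition. An early batch has $n_j=O(B/\delta)\le G\sigma/2$. In lane IIa its window thus ends in the cycle of its trigger, and starts after phase $g$ because $U\ge g$. The other lanes have no closed periods.

(d) In a wide lane, $\sum_{r=G\sigma}^W1/r\ge\ln G\ge1/\delta$, so $\Pr(R=r)\le\delta/r$. Play $i$ can be moved to phase $y<W$ only if its phase lies in $(y,W]$ and $R=W-y+i$. The expected number of plays moved to a given period of phase $y$ is therefore at most

$$\kappa N(W-y)\cdot\frac{\delta}{W-y}=\delta\kappa N.$$

Thus, in every lane, the times $t_i'$ have load at most $(1+\delta)\kappa N$.

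Next fix an index $i$, and choose $j$ with $i\in[a_j,a_{j+1})$. Then $[i,i+1)\subseteq[a_j,a_{j+2})$. The points $a_{j'}+Vf_{j'}$ have intensity at most $1/f_j$ on $[i,i+1)$. A point $y$ there is followed by one at most $y+f_{j+2}$. Counting zero when $i$ is not a trigger, the expected size of the batch triggered by $i$ is at most

$$\frac1{f_j}\int_i^{i+1}\big(\lfloor y+f_{j+2}\rfloor-i\big)\,dy=\frac{f_{j+2}}{f_j}\le(1+\delta)^2 .$$

By (b), a batch can contribute to period $t$ only if $t'_{n_j}$ lies in $I_t=[t-g-\sigma+1-\Delta,\;t-g]$. This interval has at most $(1+\delta)\sigma$ periods. Since $V$ is independent of the times $t_i'$,

$$\mathbb E\big[\text{total size of the batches with }t'_{n_j}\in I_t\big]\le(1+\delta)^4\kappa N\sigma.\tag{4}$$

Finally, fix everything but $U$. Sum the contribution of a batch to period $t$ over all possible release periods. For an early or late batch the sum is at most its size. For a middle batch it is at most $B+h\le(1+\delta)B$. Each release period has probability at most $1/\sigma$, so (4) gives the result. □

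### A.4 Proof of Lemma 4

*Capacity.* The three allocation rules exceed their nominal loads by at most $2$, $1+7\delta N$ and $7\delta N$. By Lemma 3(d), the total is at most $Ne^{-15\delta}+14\delta N+3\le N$ for large $N$.

From now on, condition on $\omega_s$. The failure events below are defined by the nominal schedules and the offsets of Lemma 2, so withdrawals of other products do not affect the bounds.

*Early batches.* Batch $j$ has size at most $3f_j$. A period supplies at most $N$ slots, so the batch fits whenever $3Nf_j$ slots of its window are free. The window has at least its expected demand plus $\varepsilon_jw_j-1$ slots, and $\varepsilon_jw_j\ge G^{3/4}f_j$. Failure therefore requires the nominal demand of the other products to exceed its mean by $\varepsilon_jw_j/2$.

That demand is a sum of independent terms bounded by $3f_j$, with variance at most $3f_jNw_j$. By Chebyshev's inequality, failure has probability at most

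$$\frac{12Nf_j}{\varepsilon_j^2w_j}\le\frac{12N}{\sqrt G}\Big(\frac{f_j}{B}\Big)^{1/4}.$$

The sum over $j<j_0$ is $O\big(N/(\delta\sqrt G)\big)=O(N^{-2})$.

*Middle batches.* There are at most $N$ types, so Lemma 2 bounds the failure probability by $N^{-5}$. A product that keeps pace in each type has, at every period, at least as many middle displays as its nominal schedule.

*Late batches.* These do not occur in lane IIb, where $X\le GW<M_0B$. Suppose $s$ has a late batch in another lane. Then $X>M_0B\ge G^2L$, and $s$ has at most $n:=2X$ units.

For every product, consider only the units numbered at most $n$. They have priority over all others. Let $Q(t)$ be the number of them waiting at the end of period $t$. Let $A(t)$ and $A'(t)$ be their regular and extra arrivals according to the nominal schedules. Define

$$o(t)=\big(A(t)+1-c(t)\big)^++A'(t),$$

with $o(t)=Q(t)=0$ for $t\le0$. Let $\chi(t)=1$ if some product has a unit waiting at the end of $t-1$ and no regular arrival at $t$, and let $\chi(t)=0$ otherwise.

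If $a\le A(t)$ regular units actually arrive, they belong to distinct products. At least $\min\{c(t),a+\chi(t)\}$ units are then served. Consequently

$$Q(t)\le Q(t-1)+o(t)-\chi(t).\tag{5}$$

We also have

$$\sum_{u=t+1}^{t+2n}\chi(u)\ge\min\{Q(t)/N,\;n\}.\tag{6}$$

To see this, consider the queues that are nonempty at $t$. If one stays nonempty throughout, then at least $n$ of the $2n$ periods bring it no regular arrival, and each has $\chi=1$. Otherwise all of them empty at some point. A queue shrinks only in a period with $\chi=1$, and at most $N$ units are served per period. This proves (6).

Let $O_m$ be the sum of $o(t)$ over the $2mn$ periods ending at $T'$. Its mean has four parts.

- In an open period, $A(t)$ is at most one plus a sum of independent indicators with mean at most $\mu_{\rm late}(t)$. By (2) with $\Lambda=N$ and the Cauchy–Schwarz inequality, $\mathbb E(A(t)+1-c(t))^+=O(N^{-5})$.
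- In a closed period this mean is at most $N+2$. Since $n\ge L$, closed periods form a fraction $O(G^{-12})$ of the interval.
- For a given batch $j\ge j_0$ of another product, the event $\{M=j-j_0,\ z_j=t\}$ has probability at most $1/(M_0\sigma)$ over $M$ and $U$. It also requires $t'_{n_j}\in I_t$. By (4), the other products bring in expectation at most $LN/(M_0B)\le N/G^2$ extra units per period.
- Product $s$ brings $L\le n/G^2$ extra units in all.

Hence $\mathbb EO_m=O(N^{-5}mn)$.

Removing another product changes $O_m$ by at most the number of its units arriving in the interval. That number is at most $n$, and the means of these numbers sum to at most $4Nmn$. The Efron–Stein inequality gives $\mathbb V[O_m]\le4Nmn^2$. By the inequalities of Markov and Chebyshev,

$$\Pr\Big(O_m>\frac{mn}{2N^2}\Big)=O\big(\min\{N^{-3},\,N^5/m\}\big).$$

The sum over all powers of two $m$ is $O(N^{-2})$. Since $O_m$ increases with $m$, with probability $1-O(N^{-2})$ we have $O_m\le mn/N^2$ for every $m\ge1$.

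On this event, take the least $m\ge0$ with $Q(T'-2mn)\le n/N$. If $m\ge1$, each of the last $m-1$ stretches of $2n$ periods begins with $Q>n/N$. By (5) and (6),

$$Q(T')\le\frac nN+\frac{mn}{N^2}-\frac{(m-1)n}{N^2}\le\frac{4X}{N}.$$

The final bound also holds if $m=0$.

*Conclusion.* By Lemma 3(b) and (c), at least $(1-4/G)X$ displays are nominally scheduled by $T'$. Outside the failure events of the one or two lanes, $s$ is never withdrawn, and at most $4X/N$ of these displays are still waiting. This leaves at least $(1-5/N)X$. □

### A.5 Proof of Lemma 5

*Shelf space.* Within a lane, the three rules handle a given product in disjoint intervals of time, by Lemma 3(b). Lemma 4 bounds the number of products displayed.

The nominal periods of lane IIb have phases at most $k+D\le2k$. Its spare displays occur only in cells of positive type, which consist of such periods. Lane IIa uses only phases above $2k$. The two lanes therefore never use the same period.

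*Information in lanes I and IIa.* Consider a product that has not been withdrawn and a batch $j\le j_0+M$. Any play $i$ with $t_i\le t_{n_j}-L$ belongs to a previous batch, which is early or middle. By Lemma 3(a) and (b), the lane has made at least $i$ displays by period

$$t_i'+U+d_j\le z_j-L.\tag{7}$$

This is the information condition. The retailer thus knows each such batch in time for its release, and so knows which windows and cells the product occupies.

The queue rule needs to know, in period $t$, whether the product's next unit $m$ has arrived. For $m\le L$ this follows from (7) with $j=j_0+M$. For $m>L$, put $n^*=n_{j_0+M}$. The trigger of this unit has index at most $n^*+m-L-1$. The product has had at least $n^*+m-2$ displays by $t-1$, hence at least $n^*+m-L-1$ by $t-L$. These observations determine whether and when the trigger occurs.

*Information in lane IIb.* Consider a trigger in period $t$, in cycle $q$. Its batch is released in cycle $q$. The plays of the plan up to $t-L$ are all among the first $Gk$, and they fall into two groups.

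Those in cycle $q-1$ have phase at most $k$, so they belong to lane IIb. By (7), applied to this lane, it has made at least as many displays in time.

The others lie in cycles up to $q-2$. With the parameters of lane IIa, $Gk\le B\le\min\{G\sigma/2,M_0B\}$. By Lemma 3(b) and (c), lane IIa has made at least as many displays by the end of cycle $q-2$. The displays of the two lanes add up, so the information condition holds. □

### A.6 Proof of Proposition 1

Consider a retained product $s$. Lane I, when used, receives all its plays. Suppose instead that two lanes are used. If $X_s\le Gk$, every play is received by at least one of them. If $X_s>Gk$, lane IIa receives at least $X_s-k\ge(1-1/G)X_s$ plays.

In each case, Lemma 4 gives $Y_s\ge(1-6/N)X_s$ with conditional probability $1-O(N^{-2})$. Retention has probability $1-20\delta$ and is independent of the plan. For large $N$, the feasible policy of Lemma 5 therefore satisfies (1) with

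$$c=(1-20\delta)(1-7/N)\ge1-21\delta.\qquad\square$$

### A.7 Proof of Proposition 2

The notation introduced in this proof is local to it.

*The policy.* Take a plan of load at most $N$. Retain each product with probability $\epsilon=1/400$, and assign it to a uniformly random one of the $N$ slots, independently of the other products. Fix a slot. Its load is at most $\epsilon$.

For each product and each $j\ge0$, draw $n_j$ independently and uniformly in $\{2^j,\dots,2^{j+1}-1\}$. If play $n_j$ exists, it triggers a batch of *class* $j$, with $2^{j+1}$ displays and *nominal time* $v_j=t_{n_j}$. Each play triggers two displays in expectation. The batches with a given nominal time thus have expected total size at most $2\epsilon$.

Put $D_{-1}=0$. Release batch $j$ in period $v_j+D_{j-1}$, and define $D_j$ so that it is completed in period $v_j+D_j$. In each period the slot serves a released, unfinished batch of the lowest class, with a fixed rule for ties. For the analysis the slot keeps running after $T$.

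The delays $D_j$ are nondecreasing. Batches $0,\dots,j'$ supply $2^{j'+2}-2\ge n_{j'+1}-1$ displays. Hence every display $i<n_j$ is made by period $t_i+D_{j-1}$. The information condition holds at the release of batch $j$, whatever the lead time of the product.

*Delays.* Let $\omega_F$ denote all the random data of a set $F$ of products, and let $d=|F|$. We claim that whenever $s\in F$ has a batch of class $j$ on this slot,

$$\Pr(D_{s,j}\ge u\mid\omega_F)\le\big(100\,d\,2^j/u\big)^2\qquad\text{for all }u>0.\tag{8}$$

We use induction on $j$, for all $F$ at once. The case $j=-1$ is trivial. Put $x=d2^j$, and assume $u>100x$, since otherwise there is nothing to prove. By induction, $D_{s,j-1}\ge2u/3$ has probability at most $\frac9{16}(100x/u)^2$.

Suppose that $D_{s,j-1}<2u/3$ and $D_{s,j}\ge u$. Let $\tau=v_{s,j}+\lceil u\rceil$, which is determined by $\omega_F$. Take the longest interval ending at $\tau$ in every period of which the slot serves a class at most $j$. Its length exceeds $u/3$, and all the work done in it was released in it. So for some $y=2^qu/3$ with $q\ge0$ an integer, the batches of class at most $j$ released in $(\tau-2y,\tau]$ have total size at least $y$. We split them into three groups.

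1. The batches of products in $F$ total at most $4x\le y/4$.
2. The batches of other products with nominal time in $(\tau-4y,\tau]$ are bounded by a sum of independent terms, one per product. Each term is at most $4x$, and the mean of the sum is at most $10\epsilon y$. It reaches $y/4$ with probability at most
$$(40e\epsilon)^{y/(16x)}\le e^{-y/(16x)}\le(16x/y)^2.$$
3. Any remaining batch belongs to some $s'\notin F$ and has class $j'\le j$ and nominal time $v\le\tau-4y$. It requires $D_{s',j'-1}>\tau-2y-v$. Apply the induction hypothesis to $F\cup\{s'\}$, noting that $(d+1)2^{j'-1}\le x$. The expected total size of this group is at most
$$2\epsilon\sum_{v\le\tau-4y}\Big(\frac{100x}{\tau-2y-v}\Big)^2\le\frac{2\epsilon(100x)^2}{y}.$$
It reaches $y/2$ with probability at most $4\epsilon(100x/y)^2$.

One of the last two events must occur. Since $\sum_{q\ge0}y^{-2}=12/u^2$,

$$\Pr(D_{s,j}\ge u\mid\omega_F)\le\Big(\frac9{16}+12\,(0.16^2+4\epsilon)\Big)\Big(\frac{100x}u\Big)^2\le\Big(\frac{100x}u\Big)^2 .$$

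This proves (8).

*Displays.* Condition on the data of a product assigned to the slot, with $X\ge1$ plays. If $X\ge202$, take the largest $j$ with $202\cdot2^j\le X$. Then $v_j\le T-(X-n_j)\le T-200\cdot2^j$. By (8) with $d=1$, batch $j$ is completed by $T$ with probability at least $3/4$. It contains $2^{j+1}>X/202$ displays.

If $X<202$, the product is displayed in period $v_0\le T$ unless another batch of class 0 is waiting. Such batches are released at their nominal times. If one is waiting, then for some $m\ge1$ the other batches of class 0 released in $(v_0-m,v_0]$ total at least $m$. By Chernoff's inequality this has probability at most $\sum_{m\ge1}(2e\epsilon)^{m/2}<1/4$.

In both cases $Y\ge X/202$ with probability at least $3/4$. Hence (1) holds with $c=3/(4\cdot202\cdot400)>2^{-17}$. □

### A.8 Proof of Proposition 3

(i) Let $\theta_s=1$ with probability $N/S$ and $\theta_s=0$ otherwise, and let every display reveal $\theta_s$. Then

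$$J^*\le T\,\mathbb E\min\{N,\mathrm{Bin}(S,N/S)\}.$$

Consider the plan that plays $s$ in period $s$, and from period $S+L$ on whenever $\theta_s=1$. Its load is at most $N$, so $\bar H\ge N(T-S-L+1)$. Let $T\to\infty$ and then $S\to\infty$. The claim follows from $\mathbb E\min\{N,\mathrm{Poisson}(N)\}=N(1-e^{-N}N^N/N!)$ and Stirling's formula.

(ii) Take $T=2$ and unit margins. Give $N$ products the Gamma prior with shape and rate 1. Give $N/2$ further products the prior with shape $3a$ and rate $4a$, where $a$ is an integer tending to infinity. After one observation, a product of the first kind has posterior mean at least $1$ with probability $1/2$, and is then called *good*. Otherwise its posterior mean is $1/2$.

Play all products of the first kind in period 1. In period 2, play the good ones and all those of the second kind. This plan has load $N$ and value $17N/8$.

A feasible policy earns at most $N$ in expectation in period 1. Suppose it is then given one observation of every product, and let $Z\sim\mathrm{Bin}(N,1/2)$ count the good ones. As $a\to\infty$, its best expected profit in period 2 tends to

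$$\frac{3N}4+\frac34\,\mathbb E[N-Z]-\frac14\,\mathbb E(N/2-Z)^+ .$$

Hence $J^*\le17N/8-\Omega(\sqrt N)$ for large $a$. □

### A.9 Proof of Proposition 4

Take a plan of load at most $N$, and retain each product with probability $1-7\eta/N$. Apply Lemma 2 with $\mu=N-7\eta$, withdrawing any product that falls behind. A product that has not fallen behind satisfies the information condition for its own lead time, so the policy is feasible. It satisfies (1) with $c=(1-7\eta/N)(1-\Lambda^{-6})\ge1-8\eta/N$. □
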